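\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Distribution-Free Guarantees for Personalized Dose Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trial that recommends an individualized dose rule should also say how well the rule will perform. When the dose is continuous, no participant receives exactly the recommended amount, and existing confidence statements fill this gap with a model or a smoothness assumption. In this article, we show that neither is needed for rules of the form $g(\beta^Tx)$. Our method takes a randomized trial and returns a deterministic rule with a lower confidence bound for its value. The bound is valid in finite samples for every distribution of bounded covariates and outcomes. If the value function has a quadratic maximum, the bound is within order $\varepsilon_n$ of the best value in the class, where
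\[
\varepsilon_n^2=E\big(1+n^2\varepsilon_n^3|X-X'|\big)^{-1}
\]
and $X,X'$ are independent covariate vectors. No valid method improves on this order at any such distribution with noisy outcomes. The rate is $n^{-2/5}$ with two continuous covariates and $n^{-2/5}(\log n)^{1/5}$ with one. It does not tend to zero if the covariates are discrete or the dose is not personalized. For a rule whose coefficients are drawn once from a fixed normal distribution, distribution-free intervals can reach length $n^{-1/2}$ if and only if $E|X-X'|^{-1}<\infty$.
\end{abstract}

%------------------------------------
\section{Introduction}
%------------------------------------

For drugs such as warfarin, the appropriate dose varies widely between patients, and it is natural to seek a formula that computes the dose from patient characteristics. Before adopting such a formula, a clinician will want a guarantee on its value, the mean outcome if every patient follows it. In a trial with finitely many treatments, randomization alone supplies the guarantee, because a positive fraction of the participants were treated as the rule prescribes. In a trial with a continuous dose, that fraction is zero.

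Methods for continuous doses therefore borrow information from nearby doses. \citet{chen2016} proposed a version of outcome weighted learning. \citet{zhu2020} considered rules $g(\beta^Tx)$ with a known link $g$ and maximized a kernel estimator of the value, with the aim of combining robustness to misspecification with statistical inference. Their analysis assumes four bounded derivatives of the outcome regression, and they note that the estimated value is sensitive to the bandwidth. \citet{kallus2018} and \citet{kallus2020} estimated the value at rate $n^{-2/5}$ given two derivatives in the dose, and \citet{ai2024} selected the bandwidth from an estimated bias bound under smoothness conditions. More generally, the minimax rate for integrating an $s$-smooth regression function over a given hypersurface is $n^{-s/(2s+1)}$ \citep{chengao2025}. The rate $n^{-1/2}$ is available if the dependence on the dose \citep{demirer2019} or on the covariates \citep{sengupta2026} is correctly modeled. Guarantees free of such assumptions are known for rules that randomize afresh for each patient \citep{thomas2015,krishnamurthy2020,sakhi2023}. They do not cover a deterministic formula for a continuous dose.

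There is reason to doubt that such a formula can be covered. Confidence intervals for a function at a point cannot adapt to unknown smoothness \citep{low1997}. Choosing the point at random does not rescue distribution-free inference: an interval for a conditional mean at a continuously distributed point cannot shrink with the sample size, however regular the true distribution is \citep{barber2020,lee2021}.

In this article, we ask whether a rule from the class of \citet{zhu2020} can be recommended with a guarantee that assumes nothing about the dose response, and how close to the best value that guarantee can be. We find that personalization itself makes the guarantee possible. Although no participant follows a given rule, any \emph{two} participants with different covariates both follow some rule in the class. Pairs therefore admit exact importance weights, and these measure the error of any estimated value function, bias included. We determine the optimal order of the guarantee for every covariate distribution and attain it without knowing that distribution. The matching lower bound holds at each individual population and allows the rule to be selected from the data in any way.

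Several ideas come from earlier work. Estimating the error of a pilot estimator on held-out data underlies the confidence balls of \citet{robins2006}. \citet{lee2021} used repeated covariate values and Markov's inequality to turn such an estimate into a distribution-free interval. \citet{cotter2019} replaced a stochastic classifier by a randomly hashed deterministic one and controlled the change through a variance; here the rule must instead stay in the prescribed parametric class. The inverse distance in our weights is the one in the projection theorem of \citet{marstrand1954} and \citet{kaufman1968}.

Section 2 describes the problem and the method, and Section 3 states the upper and lower bounds. Section 4 evaluates the rates for several types of covariates. Section 5 discusses limitations. All proofs of the theorems are in the appendix.

%------------------------------------
\section{Method}
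%------------------------------------

\subsection{Problem Setting}

We observe $2n$ independent copies of $(X,A,Y)$, where $n\ge2$. The covariate vector $X\in\mathcal X=\{1\}\times[0,1]^{d-1}$ includes an intercept, $A$ is a dose in the safe range $\mathcal A$, and $Y\in[0,1]$ is an outcome for which larger values are better. The link $g:\mathbb R\to\mathcal A$ is an increasing bijection, and we work with the transformed dose $T=g^{-1}(A)$. The trial is randomized: given $X=x$, the dose $T$ is independent of the potential outcomes $Y^*(a)$ and has a known density $p(t|x)$. We observe $Y=Y^*(A)$.

A \emph{population} $P$ consists of a distribution for $X$ and a Markov kernel giving the distribution of $Y^*\{g(t)\}$ given $X=x$. Both are arbitrary. Let $m(x,t)$ be the mean of this kernel. The value of the rule $g(\beta^Tx)$ is
\[
M(\beta)=E\big[Y^*\{g(\beta^TX)\}\big]=E\{m(X,\beta^TX)\},\qquad\beta\in\mathbb R^d.
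\]
The case $d=1$ corresponds to giving everyone the same dose.

A \emph{certificate of level $\alpha$} is a pair $(\hat\beta,\hat L)$, computed from the data and possibly from independent random numbers, such that
\begin{equation}\label{cert}
P\{M(\hat\beta)\ge\hat L\}\ge1-\alpha\qquad\text{for every population }P.
\end{equation}
Once $\hat\beta$ is reported, the rule is deterministic, and (\ref{cert}) concerns the value of that particular rule.

Let $D=|X-X'|$ be the Euclidean distance between two independent covariate vectors, and let
\[
\Psi(u)=E(1+uD)^{-1},\qquad u\ge0.
\]
Since $\Psi$ is continuous and nonincreasing, the equations
\begin{equation}\label{rates}
\ell_N^2=\Psi(N^2\ell_N^2),\qquad\varepsilon_n^2=\Psi(n^2\varepsilon_n^3)
\end{equation}
have unique solutions $\ell_N,\varepsilon_n\in(0,1]$ for all real $N\ge1$ and all $n$. These will be the optimal rates.

\subsection{Method}

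We split the data into a training sample and a validation sample, each of size $n$. The training sample supplies a center $\beta_0\in\Theta=[-R,R]^d$, a radius $r\in[1/n,1]$, a number $v>0$, and a bounded estimate $\hat M(\cdot)$ of the value function. The recommended coefficient vector $\hat\beta$ is a single draw from $\gamma=N(\beta_0,r^2I_d)$. Write $\|\cdot\|$ for the norm of $L^2(\gamma)$. By Markov's inequality, a bound on $e=\|\hat M-M\|$ yields an interval for $M(\hat\beta)$. The difficulty in estimating $e$ lies in the term $\|M\|^2$.

For $\beta\sim\gamma$, let $f_x$ be the density of $\beta^Tx$ and $f_{x,x'}$ the density of $(\beta^Tx,\beta^Tx')$. Because of the intercept, the latter exists whenever $x\ne x'$. On the event $X_1\ne X_2$,
\begin{equation}\label{pair}
E\Big\{\frac{Y_1Y_2f_{X_1,X_2}(T_1,T_2)}{p(T_1|X_1)p(T_2|X_2)}\,\Big|\,X_1,X_2\Big\}
=\int m(X_1,\beta^TX_1)\,m(X_2,\beta^TX_2)\,d\gamma(\beta).
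\end{equation}
The right side has mean $\|M\|^2$. This identity involves no smoothing and holds for every measurable $m$.

Pairs with very similar covariates have large weights, so we discard those within distance $h=(n^2r^2v)^{-1}$. For $i\ne j$ in the validation sample, define
\begin{gather*}
H_{ij}=\frac{Y_iY_jf_{X_i,X_j}(T_i,T_j)}{p(T_i|X_i)p(T_j|X_j)}\ind(|X_i-X_j|>h),\qquad
H_i=\frac{Y_if_{X_i}(T_i)}{p(T_i|X_i)}E_\gamma\{\hat M(\beta)\mid\beta^TX_i=T_i\},\\
U=\frac1{n(n-1)}\sum_{i\ne j}H_{ij}-\frac2n\sum_iH_i+\|\hat M\|^2,\qquad\hat e=\max(U,0)^{1/2},
\end{gather*}
where $E_\gamma$ integrates over $\beta\sim\gamma$ only. We report the interval $\hat M(\hat\beta)\pm\hat w$ and the bound $\hat L=\hat M(\hat\beta)-\hat w$, with
\begin{equation}\label{width}
\hat w=\frac{\hat e}{\delta^{1/2}}+\frac{(32Bdv)^{1/2}}{\delta},\qquad\delta=\frac\alpha3,\qquad B=\Lambda\exp\{d(R+1)\}.
\end{equation}
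Here $\Lambda$ is the known design constant in Assumption \ref{A1} below.

\subsection{Computational Details}

Let $\hat\Psi(u)$ be the average of $(1+u|X_i-X_j|)^{-1}$ over distinct training pairs, and put $\bar\Psi(u)=\min\{1,\,2\hat\Psi(u)+8/(n\delta)\}$. We use two versions of the method. In each, $v$ is the unique root of a monotone equation and lies in $[1/n,1]$.

In the \emph{fixed radius version}, $r$ is chosen in advance and $v$ solves $v=\bar\Psi(n^2r^2v)$. Any $\beta_0$ and $\hat M$ computed from the training sample are allowed. They may come from a parametric model, or from kernel assisted learning with any bandwidths.

In the \emph{automatic version}, $v$ solves $v=\bar\Psi(n^2v^{3/2})$ and $r=v^{1/4}$. Let $b=n^{-1/5}$ and let $\phi$ be the standard normal density. On the training sample, compute the weighted kernel estimator \citep[cf.][]{kallus2018}
\[
\tilde M(\beta)=\frac1n\sum_i\frac{Y_i}{p(T_i|X_i)}\,\frac1{b|X_i|}\,\phi\Big(\frac{T_i-\beta^TX_i}{b|X_i|}\Big).
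\]
Take $\beta_0$ to be a maximizer of $\tilde M$ over the grid $\Theta\cap b\mathbb Z^d$, and take $\hat M$ to be the constant $\tilde M(\beta_0)$. Computing $U$ then requires only $O(n^2)$ evaluations of normal densities.

%------------------------------------
\section{Theoretical Results}
%------------------------------------

We use three assumptions. Only the first, which concerns the design of the trial, is needed for validity.

\begin{assumption}\label{A1}
There is a known $\Lambda\ge1$ with $\Lambda^{-1}\exp(-|t|)\le p(t|x)\le\Lambda$ for all $x$ and $t$.
\end{assumption}

\begin{assumption}\label{A2}
There is $\sigma>0$ with $\Var(Y\mid X=x,T=t)\ge\sigma^2$ for all $x$ and $t$.
\end{assumption}

\begin{assumption}\label{A3}
There are $\beta^*\in\Theta$ and $c_1,c_2>0$ such that, for all $\beta\in\mathbb R^d$,
\[
c_1\min(1,|\beta-\beta^*|^2)\le M(\beta^*)-M(\beta)\le c_2|\beta-\beta^*|^2.
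\]
\end{assumption}

Assumption \ref{A1} holds for the logistic link if the conditional density of $A$ is bounded above and away from zero. Assumption \ref{A2} is used only in lower bounds. Assumption \ref{A3} holds if $M$ has a well separated maximizer in $\Theta$ with a nonsingular Hessian. For example, take the logistic link and
\[
m(x,t)=m_0(x)-m_1(x)\{g(t)-g(\beta^{*T}x)\}^2,
\]
with $m_0$ arbitrary and $m_1$ between two positive constants. Then Assumption \ref{A3} holds whenever $E(XX^T)$ is nonsingular.

Below, $c$ and $C$ are positive constants. They may depend on $d,\Lambda,R,\alpha$, on the constants in the assumptions invoked, and on $\eta$ where it appears. They do not otherwise depend on the population, and they do not depend on $n$ or $r$.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, both versions of the method satisfy
\[
P\{|\hat M(\hat\beta)-M(\hat\beta)|\le\hat w\}\ge1-\alpha
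\]
for every population. In particular, $(\hat\beta,\hat L)$ is a certificate of level $\alpha$. In the fixed radius version, every population also satisfies
\[
E|\hat e-e|\le C\ell_{nr},\qquad E(\hat w)\le(3/\alpha)^{1/2}E(e)+C\ell_{nr}.
\]
\end{theorem}

Thus the interval adapts to the actual error of $\hat M$, at an additional cost of order $\ell_{nr}$. The next theorem shows that every procedure choosing a rule in a ball of radius $r$ pays this cost, whether or not it randomizes.

\begin{theorem}\label{T2}
Suppose that Assumption \ref{A1} holds and that $P$ satisfies Assumption \ref{A2}. For each $\eta>0$ there is $c>0$ such that, for all $\beta_0\in\mathbb R^d$ and $r\ge1/n$, every certificate $(\hat\beta,\hat L)$ of level $\alpha$ satisfies
\[
P\big\{|\hat\beta-\beta_0|\le r\ \text{ and }\ \hat L>M(\hat\beta)-c\,\ell_{nr}\big\}\le2\alpha+\eta.
\]
\end{theorem}

The certificate may be tailored to $P$. The proof uses its validity only at populations that have the same covariate distribution as $P$ and whose regression differs from $m$ by a function that is infinitely differentiable in $t$. Taking $r=1/n$ shows that a prespecified rule cannot be certified with a vanishing margin, since $\ell_1^2\ge1/(2d)$.

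\begin{corollary}\label{C1}
Let $\alpha<1/3$, fix $\beta_0\in\Theta$ and $r\in[1/n,1]$, and draw $\hat\beta\sim\gamma$ independently of the data. Consider all intervals that cover $M(\hat\beta)$ with probability at least $1-\alpha$ in every population. Under Assumptions \ref{A1} and \ref{A2}, the infimum of their expected lengths at $P$ lies between $c\ell_{nr}$ and $C\ell_{nr}$.
\end{corollary}

A larger radius makes certification easier but moves the rule away from the optimum. Our main result resolves this trade-off.

\begin{theorem}\label{T3}
Suppose that Assumption \ref{A1} holds and that $P$ satisfies Assumption \ref{A3}.
\begin{enumerate}
\item[(i)] The automatic version satisfies
\[
E|M(\beta^*)-\hat L|+E\{M(\beta^*)-M(\hat\beta)\}+E(\hat w)\le C\varepsilon_n.
\]
\item[(ii)] If $P$ also satisfies Assumption \ref{A2}, then for each $\eta>0$ there is $c>0$ such that, for $n\ge2d$, every certificate of level $\alpha$ satisfies
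\[
P\{M(\beta^*)-\hat L\ge c\,\varepsilon_n\}\ge1-3\alpha-\eta.
\]
\end{enumerate}
\end{theorem}

For $\alpha<1/3$, a single procedure therefore attains the optimal order at each of these populations. It does not use $c_1$, $c_2$ or the covariate distribution, and its guarantee remains valid when Assumption \ref{A3} fails.

%------------------------------------
\section{Examples}
%------------------------------------

By (\ref{rates}), both $n^2\ell_n^4$ and $n^2\varepsilon_n^5$ have the form $u\Psi(u)=E(u^{-1}+D)^{-1}$, with $u=n^2\ell_n^2$ and $u=n^2\varepsilon_n^3$ respectively. In both cases $cn^{4/5}\le u\le n^2$, by (\ref{floor}) in the appendix. Monotone and dominated convergence give
\[
\lim n^2\ell_n^4=\lim n^2\varepsilon_n^5=E(D^{-1})\in(0,\infty],\qquad
\lim\ell_n^2=\lim\varepsilon_n^2=P(X=X').
\]
If $P(D\le t)\asymp t^\kappa$ as $t\downarrow0$, integration by parts gives $\Psi(u)\asymp u^{-\kappa}$ for $0<\kappa<1$, and $\Psi(u)\asymp u^{-1}\log u$ for $\kappa=1$. Table \ref{tab} follows.

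\begin{table}[ht]
\centering
\caption{Optimal orders of the interval length and of the gap to the best value.\label{tab}}
\begin{tabular}{lcc}
\toprule
Covariate distribution&$\ell_n$&$\varepsilon_n$\\
\midrule
$E(D^{-1})<\infty$&$n^{-1/2}$&$n^{-2/5}$\\
$P(D\le t)\asymp t$&$n^{-1/2}(\log n)^{1/4}$&$n^{-2/5}(\log n)^{1/5}$\\
$P(D\le t)\asymp t^\kappa$, $0<\kappa<1$&$n^{-\kappa/(1+\kappa)}$&$n^{-2\kappa/(2+3\kappa)}$\\
$X$ has an atom&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

The rates in the first row hold if and only if $E(D^{-1})<\infty$. This is so whenever two of the covariates have a bounded joint density. The familiar rate $n^{-2/5}$ of kernel methods then comes with a guarantee that does not rely on smoothness. Moreover, if a working model gives $E(e)=O(n^{-1/2})$, the fixed radius interval has expected length $O(n^{-1/2})$. It keeps its coverage if the model is wrong.

The warfarin analysis of \citet{zhu2020} uses height, gender and a genotype indicator. If height has a bounded density, a randomized trial with these covariates falls in the second row. Adding weight, with a bounded joint density for height and weight, moves it to the first row. Dropping height moves it to the last. Rounding the covariates also creates atoms, and the resulting floor is of order $P(X=X')^{1/2}$.

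%------------------------------------
\section{Discussion and Conclusion}
%------------------------------------

Randomization alone can support a nearly optimal guarantee for a deterministic dose rule, provided that the rule is personalized. The precision of the guarantee depends on the covariates through the distribution of the distance between two patients. Covariates help even if they are unrelated to the outcome, because they spread a rule over many dose levels.

The results have limitations. The probability in (\ref{cert}) includes the draw of $\hat\beta$, so the coefficients cannot be redrawn until the bound looks favorable. The constants in (\ref{width}) are conservative and grow with $d$. We have not optimized them or studied the method numerically. Finally, the dose density must be known. In an observational study, error in the estimated density would bias (\ref{pair}), and the optimal guarantee in that setting remains to be determined.

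\appendix

%------------------------------------
\section{Proof of Theorem \ref{T1}}
%------------------------------------

We will repeatedly use that $\Psi(u)$ is nonincreasing, $u\Psi(u)$ is nondecreasing, and $\Psi(u)\ge(1+\sqrt d\,u)^{-1}$. If $N\ge1$ and $v\ge\Psi(N^2v)$, the last inequality gives $Nv+\sqrt d(Nv)^2\ge1$, and hence $Nv\ge1/(2d)$. Similarly, $\varepsilon_n^2+\sqrt d\,n^2\varepsilon_n^5\ge1$. In particular,
\begin{equation}\label{floor}
\ell_N^2\ge\frac1{2dN},\qquad\varepsilon_n\ge\frac{n^{-2/5}}{2d}.
\end{equation}
The first lemma concerns the validation sample, with the training sample held fixed.

\begin{lemma}\label{L1}
Let $v'=\max\{v,\Psi(n^2r^2v)\}$. Conditionally on the training sample, $E(\hat e-e)^2\le32Bdv'$.
\end{lemma}

\begin{proof}
We first bound the weights. Put $s=(t-\beta_0^Tx)/(r|x|)$. Since $1\le|x|\le\sqrt d$ and $r\le1$, we have $|t|\le dR+\sqrt d|s|\le d(R+1)+s^2/4$. Thus $1/p(t|x)\le B\exp(s^2/4)$. The standard bivariate normal density with correlation $\rho$ is at most $\{2\pi(1-\rho^2)^{1/2}\}^{-1}\exp\{-(s^2+s'^2)/4\}$, because the eigenvalues of its covariance matrix are at most 2. For $\rho=x^Tx'/(|x||x'|)$, Lagrange's identity and $x_1=x'_1=1$ give
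\[
|x|^2|x'|^2(1-\rho^2)=\sum_{j<k}(x_jx'_k-x_kx'_j)^2\ge|x-x'|^2.
\]
Therefore
\begin{equation}\label{weights}
\frac{f_x(t)}{p(t|x)}\le\frac Br,\qquad
\frac{f_{x,x'}(t,t')}{p(t|x)p(t'|x')}\le\frac{B^2}{2\pi r^2|x-x'|}.
\end{equation}

Write $N=nr$. Since $\Psi(N^2v)=E\{h/(h+D)\}$ and $v'\ge\Psi(N^2v')$, we have
\begin{equation}\label{close}
P(D\le h)\le2v',\qquad E\{D^{-1}\ind(D>h)\}\le2N^2v'^2,\qquad N^{-1}\le2dv'.
\end{equation}
By (\ref{pair}), $0\le\|M\|^2-E(H_{12})\le P(D\le h)$. Also $E(H_1)=\int M\hat M\,d\gamma$. Hence $|E(U)-e^2|\le2v'$.

Next we bound the variance. Up to an additive constant, the first Hoeffding projection of $U$ is
\[
E(H_{12}\mid X_1,T_1,Y_1)-H_1
=\frac{Y_1f_{X_1}(T_1)}{p(T_1|X_1)}\Big[E_\gamma\{(M-\hat M)(\beta)\mid\beta^TX_1=T_1\}-\vartheta\Big],
\]
where $0\le\vartheta\le P(|X_1-X_2|\le h\mid X_1)$ accounts for the discarded pairs. By (\ref{weights}), Jensen's inequality and (\ref{close}), the second moment of this expression is at most $(B/r)(2e^2+4v')$. The degenerate part of the kernel of $U$ is that of $H_{12}$. Its second moment is at most
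\[
E(H_{12}^2)\le\frac{B^2}{2\pi r^2}E\{D^{-1}\ind(D>h)\}\le\frac{B^2n^2v'^2}{\pi}.
\]
The Hoeffding decomposition now gives
\[
\Var(U)\le\frac{4B}N(2e^2+4v')+\frac2{n(n-1)}\frac{B^2n^2v'^2}{\pi}\le16Bdv'(e^2+2v')+2B^2v'^2.
\]
Adding the squared bias and writing $z=16Bdv'$, we obtain $E(U-e^2)^2\le ze^2+z^2$. If $e^2\ge z$, use $(\hat e-e)^2\le(U-e^2)^2/e^2$. Otherwise use $(\hat e-e)^2\le|U-e^2|$. In both cases $E(\hat e-e)^2\le2z$.
\end{proof}

The second lemma concerns the training sample. Let $v_*=\ell_{nr}^2$ in the fixed radius version and $v_*=\varepsilon_n^2$ in the automatic version.

\begin{lemma}\label{L2}
In both versions, $P(v'>v)\le\delta$ and $E\sqrt{v'}\le C\sqrt{v_*}$.
\end{lemma}

\begin{proof}
Let $u(z)=n^2r^2z$ in the fixed radius version and $u(z)=n^2z^{3/2}$ in the automatic version, and put $u_*=u(v_*)$. Then $v_*=\Psi(u_*)$, $v=\bar\Psi\{u(v)\}$ and $v'=\max[v,\Psi\{u(v)\}]$. By monotonicity, the three events $v'>v$, $v<v_*$ and $\bar\Psi(u_*)<v_*$ coincide. They require both $v_*>8/(n\delta)$ and $\hat\Psi(u_*)<v_*/2$. The U-statistic $\hat\Psi(u_*)$ has mean $v_*$ and a kernel in $[0,1]$, so its variance is at most $2v_*/n$. Chebyshev's inequality gives
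\[
P(v'>v)\le\min\{\delta,\,8/(nv_*)\}.
\]
Next, $v\le\max\{v_*,\bar\Psi(u_*)\}$, so $E(v)\le3v_*+8/(n\delta)\le Cv_*$ by (\ref{floor}). On the event $v'>v$ we have $1/n\le v<v_*$, and therefore $v'\le v_*u_*/u(v)\le v_*(nv_*)^2$. This event contributes at most $8\sqrt{v_*}$ to $E\sqrt{v'}$.
\end{proof}

By the two lemmas and Markov's inequality, each of the events
\[
v'>v,\qquad|\hat e-e|>(32Bdv'/\delta)^{1/2},\qquad|\hat M(\hat\beta)-M(\hat\beta)|>e/\delta^{1/2}
\]
has probability at most $\delta$. Outside their union, $|\hat M(\hat\beta)-M(\hat\beta)|\le\hat w$. This proves coverage. The lemmas also give, in both versions,
\begin{equation}\label{length}
E|\hat e-e|\le C\sqrt{v_*},\qquad E(\hat w)\le\delta^{-1/2}E(e)+C\sqrt{v_*},
\end{equation}
which completes the proof.\qed

%------------------------------------
\section{Proof of Theorem \ref{T2}}
%------------------------------------

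We perturb $P$ at random on many scales, so that the value of each rule in the ball changes by an amount of order $\ell_{nr}$. We then show that the data can neither detect the perturbation nor locate a rule that it favors. In this proof, $C$ and the constants in $\asymp$ depend only on $d$ and $\Lambda$.

Write $N=nr$ and $\ell=\ell_N$. Let $J\ge0$ be the smallest integer with $2^J\ge N^2\ell^2$. By (\ref{floor}), $2^J\le2dN^2\ell^2$, so $\Psi(2^J)\asymp\ell^2$. Let $\mathcal D_k$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-k}$, and define
\[
p_I=P(X\in I),\qquad q_k=\sum_{I\in\mathcal D_k}p_I^2,\qquad\omega^2=\sum_{k=0}^J2^{k-J}q_k.
\]
We have $q_0=1$ and $3^{-d}P(D\le2^{-k})\le q_k\le P(D\le\sqrt d\,2^{-k})$. The left inequality follows by applying $2p_Ip_{I'}\le p_I^2+p_{I'}^2$ to neighboring cubes. Moreover,
\[
\frac1C\sum_{k=0}^J2^{k-J}\ind(D\le\sqrt d\,2^{-k})\le\frac1{1+2^JD}\le2^{-J}+2\sum_{k=0}^J2^{k-J}\ind(D\le2^{-k}).
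\]
Taking expectations gives
\begin{equation}\label{omega}
\omega\asymp\ell,\qquad N^22^{-J}\omega^2\le C.
\end{equation}

Put $S=(T-\beta_0^TX)/r$ and $W=(X,S)$. Given $X$, the density of $S$ is at most $\Lambda r$. The rule $\beta=\beta_0+r\xi$ assigns $S=\xi^TX$. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. For the finitely many indices $\nu=(k,I,j)$ with $0\le k\le J$, $I\in\mathcal D_k$ and $|j|\le2^{k+1}\sqrt d$, let
\[
\psi_\nu(x,s)=2^{(k-J)/2}\ind(x\in I)\,\psi(2^ks-j),\qquad\mu_\nu(\xi)=E\{\psi_\nu(X,\xi^TX)\}.
\]
Then $\sum_\nu\psi_\nu<4$, and every $\psi_\nu$ vanishes for $|s|>3\sqrt d$. For $|\xi|\le1$ and fixed $(k,I)$, the numbers $\mu_\nu(\xi)$ sum to $2^{(k-J)/2}p_I$, and at most $\sqrt d+3$ of them are nonzero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{spread}
\sum_\nu\mu_\nu(\xi)^2\ge\omega^2/(\sqrt d+3),\qquad|\xi|\le1.
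\end{equation}

Let $G=(G_\nu)$ be a standard normal vector and let $Z_\nu=2\Phi(G_\nu)-1$, where $\Phi$ is the standard normal distribution function. The $Z_\nu$ are independent and uniform on $[-1,1]$. For a small $\tau\in(0,1/3)$, define
\[
\zeta=\tau^2\sum_\nu Z_\nu\psi_\nu,\qquad\chi=\frac{\sigma^2\{Y-m(X,T)\}}{\Var(Y\mid X,T)}.
\]
Then $|\zeta|\le1/2$ and $|\chi|\le1$. Under $P$, we have $E(\chi\mid W)=0$ and $E(Y\chi\mid W)=\sigma^2$. Multiplying the outcome kernel of $P$ by $1+\zeta(W)\chi$ therefore defines a population $P_Z$. Its value function, and the likelihood ratio of the data relative to $P$, are
\begin{gather*}
M_Z(\beta_0+r\xi)=M(\beta_0+r\xi)+\sigma^2\tau^2\omega\,\Delta(\xi),\qquad\Delta(\xi)=\frac1\omega\sum_\nu Z_\nu\mu_\nu(\xi),\\
\mathcal L=\prod_{i=1}^{2n}\{1+\zeta(W_i)\chi_i\}.
\end{gather*}

Choose a smooth $\varphi$ with $\ind(z\le-2\tau)\le\varphi(z)\le\ind(z\le-\tau)$ and $|\dot\varphi|\le2/\tau$. Every hyperplane section of a unit cube has volume at most $\sqrt2$ \citep{ball1986}. By (\ref{spread}), the symmetric variable $\Delta(\xi)$ thus has density at most $C$, and so
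\begin{equation}\label{half}
E_G\,\varphi\{\Delta(\xi)\}\ge1/2-C\tau,\qquad|\xi|\le1.
\end{equation}
Here $E_G$ and $\Cov_G$ integrate over $G$ with the data fixed. We prove below that, for all sufficiently small $\tau$,
\begin{gather}
E_P|E_G\mathcal L-1|\le C\tau^4,\label{detect}\\
E_P\sup_{|\xi|\le1}\big|\Cov_G\big[\mathcal L,\varphi\{\Delta(\xi)\}\big]\big|\le C\tau.\label{select}
\end{gather}

By (\ref{omega}), we can choose $c=c(d,\sigma,\tau)>0$ with $c\ell\le\sigma^2\tau^3\omega$. Let $\mathcal E$ be the event in the theorem and let $\hat\xi=(\hat\beta-\beta_0)/r$. If $\mathcal E$ occurs and $\Delta(\hat\xi)\le-\tau$, then $M_Z(\hat\beta)<\hat L$. Validity at each $P_Z$, followed by (\ref{half})--(\ref{select}), gives
\begin{align*}
\alpha&\ge E_P\big(\ind_{\mathcal E}\,E_G[\mathcal L\,\varphi\{\Delta(\hat\xi)\}]\big)\\
&\ge(1/2-C\tau)\,E_P(\ind_{\mathcal E}\,E_G\mathcal L)-C\tau\ \ge\ P(\mathcal E)/2-C\tau.
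\end{align*}
Taking $\tau$ small in terms of $\eta$ proves the theorem.

\subsection{Proof of Equation (\ref{detect})}

We use the second moment method for mixtures \citep{ingster2003}. Let $\Gamma$ be the matrix with entries $E_P\{\chi^2\psi_\nu(W)\psi_{\nu'}(W)\}$. With $W'$ an independent copy of $W$, its Frobenius norm satisfies
\[
\|\Gamma\|_F^2\le E\Big\{\sum_\nu\psi_\nu(W)\psi_\nu(W')\Big\}^2.
\]
Let $\mathcal B_k$ be the event that $X$ and $X'$ lie in the same cube of $\mathcal D_k$, $|S|\le3\sqrt d$ and $|S-S'|\le2^{1-k}$. The sum in braces is at most $\sum_k2^{k-J}\ind_{\mathcal B_k}$. This is at most twice its largest term, so its square is at most $4\sum_k4^{k-J}\ind_{\mathcal B_k}$. Since $P(\mathcal B_k)\le Cr^22^{-k}q_k$, (\ref{omega}) yields
\[
n^2\|\Gamma\|_F^2\le CN^22^{-J}\omega^2\le C.
\]
Let $Z'$ be an independent copy of $Z$. The moment generating function of $Z_\nu$ is bounded by that of a standard normal variable. We may therefore replace $Z'$, and then $Z$, by standard normal vectors to obtain
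\begin{align*}
E_P(E_G\mathcal L)^2&=E(1+\tau^4Z^T\Gamma Z')^{2n}\le E\exp(2n\tau^4Z^T\Gamma Z')\\
&\le\det(\mathrm{Id}-4n^2\tau^8\Gamma^2)^{-1/2}\le(1-4n^2\tau^8\|\Gamma\|_F^2)^{-1/2}\le1+C\tau^8
\end{align*}
for small $\tau$. As $E_PE_G\mathcal L=1$, this proves (\ref{detect}).

\subsection{Proof of Equation (\ref{select})}

For smooth functions $F_1,F_2$ with bounded gradients, the Gaussian covariance identity \citep{houdre1998} states that
\[
\Cov\{F_1(G),F_2(G)\}=\int_0^1E\langle\nabla F_1(G),\nabla F_2(G^u)\rangle\,du,
\]
where $G^u=uG+(1-u^2)^{1/2}G'$ and $G'$ is an independent copy of $G$. Apply it to $\mathcal L$ and $\varphi\{\Delta(\xi)\}$. The inner product is at most $2\tau\mathcal L|F(\xi)|$ in absolute value, where
\[
F(\xi)=\frac1\omega\sum_{i=1}^{2n}\frac{\chi_i}{1+\zeta(W_i)\chi_i}\sum_\nu\theta_\nu\mu_\nu(\xi)\psi_\nu(W_i),\qquad
\theta_\nu=4\phi(G_\nu)\phi(G_\nu^u)\in[0,1].
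\]
The factor $\mathcal L$ changes the distribution of the data from $P$ to $P_Z$. By Fubini's theorem, it suffices to show that, for each fixed $Z$ and $\theta$,
\begin{equation}\label{sup}
E_{P_Z}\sup_{|\xi|\le1}|F(\xi)|\le C.
\end{equation}

Under $P_Z$, the ratio $\chi_i/\{1+\zeta(W_i)\chi_i\}$ has mean zero given $W_i$ and is bounded by 2 in absolute value. Let $F^{(k)}$ be the part of $F$ coming from indices of scale $k$. It is a sum of independent centered variables. For $x\in I\in\mathcal D_k$, $|\xi|\le1$, and any partial derivative $\partial^l$ in $\xi$ of order $l\le d+1$,
\[
\Big|\partial^l\sum_j\theta_{k,I,j}\,\mu_{k,I,j}(\xi)\,\psi_{k,I,j}(x,s)\Big|
\le C\,2^{kl}2^{k-J}p_I\,\ind\big\{|s-\xi^Tx|\le(\sqrt d+2)2^{-k}\big\},
\]
with $C=1$ when $l=0$. Also $p_I\le q_k^{1/2}\le2^{(J-k)/2}\omega$. Hence the summands of $F^{(k)}(\xi)$ are bounded by $b_k=2\cdot2^{(k-J)/2}$. Using $\sum_Ip_I^3\le q_k^{3/2}$ and (\ref{omega}), we further obtain
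\begin{equation}\label{var}
E\{\partial^lF^{(k)}(\xi)\}^2\le\frac{C4^{kl}N2^{-k}4^{k-J}q_k^{3/2}}{\omega^2}
\le C4^{kl}(N\omega2^{-J/2})2^{-k/2}\le C4^{kl}2^{-k/2}.
\end{equation}

On the unit ball of $\mathbb R^d$, the Sobolev inequality bounds $\sup|\nabla F^{(k)}|$ by a constant times the sum of the $L^2$ norms of the derivatives of order at most $d+1$. By (\ref{var}), $E\sup|\nabla F^{(k)}|\le C2^{k(d+1)}$. Take a net $\mathcal N_k$ of the ball with mesh $2^{-k(d+2)}$ and $\log(2|\mathcal N_k|)\le C(k+1)$. Replacing the ball by this net changes the expected supremum of $|F^{(k)}|$ by at most $C2^{-k}$.

A centered variable $V$ with $|V|\le b_k$ satisfies $\log E\exp(\pm\lambda V)\le\lambda^2E(V^2)\exp(\lambda b_k)/2$ for $\lambda>0$. Jensen's inequality and (\ref{var}) therefore give
\[
E\max_{\xi\in\mathcal N_k}|F^{(k)}(\xi)|\le\frac{C(k+1)}\lambda+C\lambda2^{-k/2}\exp(\lambda b_k).
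\]
Choose $\lambda=(k+1)\min\{2^{k/8},1/(8b_k)\}$. Then $\exp(\lambda b_k)\le\exp\{(k+1)/8\}\le2\cdot2^{k/4}$, so
\[
E\sup_{|\xi|\le1}|F^{(k)}(\xi)|\le C\big\{(k+1)2^{-k/8}+2^{(k-J)/2}\big\}.
\]
The sum over $0\le k\le J$ is bounded independently of $J$. This proves (\ref{sup}) and completes the proof of Theorem \ref{T2}.\qed

\subsection{Proof of Corollary \ref{C1}}

For the upper bound, apply Theorem \ref{T1} with $\hat M$ equal to the value function of $P$. This is a fixed function, so the interval is valid in every population, and $e=0$ at $P$.

For the lower bound, let $\eta=(1-3\alpha)/3$ and $K=(d/\eta)^{1/2}$, so that $P(|\hat\beta-\beta_0|>Kr)\le\eta$. Apply Theorem \ref{T2} with radius $Kr$ to the lower endpoint of the interval. With probability at least $1-3\alpha-2\eta=\eta$, the interval covers $M(\hat\beta)$ and its lower endpoint is at most $M(\hat\beta)-c\ell_{KN}$, where $N=nr$. Finally, $\Psi(KN^2\ell_N^2)\ge\ell_N^2/K$ implies $\ell_{KN}^2\ge\ell_N^2/K$.\qed

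%------------------------------------
\section{Proof of Theorem \ref{T3}}
%------------------------------------

\subsection{Proof of Part (i)}

Write $M^*=M(\beta^*)$. We first study the training step. The mean of $\tilde M(\beta)$ is $M_b(\beta)=E\,M(\beta+b\xi)$, where $\xi\sim N(0,I_d)$. With probability at least $1/2$, $|\beta+b\xi-\beta^*|\ge|\beta-\beta^*|$. Assumption \ref{A3} and the boundedness of $\Theta$ thus give $c_3>0$ such that
\begin{equation}\label{peak}
2c_3|\beta-\beta^*|^2\le M^*-M_b(\beta)\le c_2(|\beta-\beta^*|^2+db^2),\qquad\beta\in\Theta.
\end{equation}
By (\ref{weights}) with center $\beta$ and radius $b$, the summands of $\tilde M(\beta)$ lie in $[0,B/b]$. Their mean is at most 1, so their variance is at most $B/b$. Since $nb^5=1$, Bernstein's inequality gives
\[
P\{|\tilde M(\beta)-M_b(\beta)|>b^2z\}\le2\exp\Big\{-\frac{z^2}{2B(1+z)}\Big\}\le C\exp(-cz),\qquad z>0.
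\]
Define
\[
Q=\max_{\beta\in\Theta\cap b\mathbb Z^d}\big\{|\tilde M(\beta)-M_b(\beta)|-c_3|\beta-\beta^*|^2\big\}_+.
\]
By a union bound,
\[
P(Q>b^2z)\le C\exp(-cz)\sum_{\beta\in b\mathbb Z^d}\exp(-cc_3|\beta-\beta^*|^2/b^2)\le C\exp(-cz),
\]
so $E(Q)\le Cb^2$. The grid contains a point within $\sqrt d\,b$ of $\beta^*$. Comparing $\beta_0$ with this point and using (\ref{peak}), we find
\[
M^*-Cb^2-Q\le\hat M=\tilde M(\beta_0)\le M^*-c_3|\beta_0-\beta^*|^2+Q.
\]
Together with (\ref{floor}), this yields
\begin{equation}\label{pilot}
E|\hat M-M^*|+E|\beta_0-\beta^*|^2\le Cb^2\le C\varepsilon_n.
\end{equation}

By Lemma \ref{L2}, $E(r^2)=E\sqrt v\le C\varepsilon_n$. Assumption \ref{A3} gives $\|M^*-M\|\le C(|\beta_0-\beta^*|^2+r^2)$, and hence $E\|M^*-M\|\le C\varepsilon_n$. This bounds $E\{M^*-M(\hat\beta)\}$. With (\ref{pilot}), it also gives $E(e)\le C\varepsilon_n$, so $E(\hat w)\le C\varepsilon_n$ by (\ref{length}). Finally, $|M^*-\hat L|\le|M^*-\hat M|+\hat w$.\qed

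\subsection{Proof of Part (ii)}

Apply Theorem \ref{T2} with $\beta_0=\beta^*$ and $r=\varepsilon_n^{1/2}$. By (\ref{floor}), $nr\ge1$ when $n\ge2d$. By (\ref{rates}), $\ell_{nr}=\varepsilon_n$. We may decrease the constant $c$ of that theorem so that $c\le c_1$.

Suppose that $M^*-c\varepsilon_n<\hat L\le M(\hat\beta)$. Assumption \ref{A3} then forces $|\hat\beta-\beta^*|\le r$. Since $M(\hat\beta)\le M^*$, we also have $\hat L>M(\hat\beta)-c\ell_{nr}$. By Theorem \ref{T2}, this has probability at most $2\alpha+\eta$. The event $\hat L>M(\hat\beta)$ has probability at most $\alpha$. Therefore $P(\hat L>M^*-c\varepsilon_n)\le3\alpha+\eta$.\qed

\end{document}
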